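# Quadrilaterals and Pentagons: A Sharp Threshold for the Exactness of Pairwise Swaps in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swap-based solvers for discrete optimal transport stop at a pairwise stable permutation, which need not be optimal. We determine when it must be optimal for Gaussian point clouds with a planted assignment. For $N$ points in $\mathbb R^d$ and every fixed source–target correlation, there is a sharp threshold $\log N=\alpha d$ with an explicit constant $\alpha$. Below it, the optimum is the only pairwise stable permutation. Above it, there are at least $2^{N^c}$ others, up to the threshold at which the planted assignment stops being optimal. The first to appear are cycles of length four at weak correlation and of length five at strong correlation. Without noise the transition occurs at $N\asymp\sqrt d\,(3/2)^{2d/5}$, and the number of stable permutations converges in law to $3^Z$ with $Z$ Poisson. At vanishing correlation we also obtain the sharp thresholds for stability under cycles of length three and four.

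## 1 Introduction

Optimal transport between two clouds of $N$ equally weighted points in $\mathbb R^d$ is an assignment problem. For the quadratic cost one minimizes
$$C(\sigma)=\sum_{i=1}^N\|x_i-y_{\sigma(i)}\|^2,\qquad \sigma\in S_N .$$
When $N$ is large, an inexpensive approach is to keep a permutation and exchange two targets whenever this lowers the cost [1–3].

The SWAP solver of Jiang, Liu, Qiu and Yu [1] does this from an arbitrary starting permutation. They call $\sigma$ *$m$-cycle stable* if no cyclic rearrangement of at most $m$ targets lowers its cost, and write $\Omega_m$ for the set of such permutations. Thus $\Omega_N$ is the set of optima, while SWAP is only guaranteed to reach $\Omega_2$.

Their experiments do better than this guarantee. With Gaussian sources in dimension 64 and a planted optimal assignment, the reported optimality gap is zero at $N=2^{16}$ and $N=2^{18}$. Yet very small configurations can defeat pairwise swaps: moving each vertex of a regular pentagon to the next one is pairwise stable. This suggests a question. *How many Gaussian points can be placed in dimension $d$ before a pairwise stable permutation other than the planted one appears?*

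We study it in the standard planted model
$$y_i=\rho x_i+\sqrt{1-\rho^2}\,z_i,\qquad 0<\rho\le1,\qquad s=\frac{\rho^2}{1-\rho^2}\in(0,\infty],\tag{1}$$
where all $x_i,z_i$ are independent $\mathcal N(0,I_d)$ vectors. The planted assignment is the identity, $\mathrm{id}$. A *trap* is an element of $\Omega_2\setminus\Omega_N$. "With high probability" (w.h.p.) refers to $N\to\infty$. We prove three main results.

- **A sharp threshold at every correlation.** Let $\log N/d\to\beta$. There is an explicit $\alpha(s)$ such that w.h.p. $\Omega_2=\{\mathrm{id}\}$ if $\beta<\alpha(s)$, while traps abound if $\alpha(s)<\beta<\frac14\log(1+s)$.
- **The critical window.** For $\rho=1$ we find the limit law of $|\Omega_2|$, with its exact constant.
- **Longer cycles.** Let $\rho\to0$ and $\rho^2d/\log N\to\gamma$. The planted assignment is optimal for $\gamma>4$. It becomes the only element of $\Omega_2$, $\Omega_3$ and $\Omega_4$ at $\gamma=12$, $7$ and $52/9$, respectively.

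Section 2 discusses earlier work. Section 3 develops the tools, Section 4 states the theorems, and Section 5 evaluates the constants. Section 6 concludes, and Appendix A contains the longer proofs.

## 2 Related Work

**Swap algorithms.** Pairwise exchange methods were studied by Puccetti [2] and by Sadr and Gorji [3] before SWAP. Pairwise stability implies optimality for Monge cost matrices [1, 3], and under the anchored circulation condition of [1]. These deterministic criteria do not locate a threshold for random clouds. That rotations can be monotone without being cyclically monotone is classical [4].

**Planted matching.** Dai, Cullina and Kiyavash [5] and Kunisky and Niles-Weed [6] determined when the global optimum is the planted assignment. For fixed $s$ the boundary is $\beta=\frac14\log(1+s)$. Later work treats row-wise estimators [7] and partial recovery [8]. These results concern particular estimators or statistical limits. To our knowledge, the threshold for the absence of *local* optima has not been determined. We borrow from [5, 6] the Fourier diagonalization of exponential moments along a cycle. In their problem the decisive cycles have length two.

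**Acute sets.** If $y_i=x_i$ and every angle formed by three points is acute, then $\Omega_2=\{\mathrm{id}\}$. A union bound over triples, as in the random construction of Erdős and Füredi [9], therefore gives a sufficient condition. It extends to (1), where a triple is bad with probability at most $(1-\rho^2/4)^{d/2}$. Table 1 shows that this argument is not sharp.

*Table 1. Conditions on $\beta=\lim\log N/d$ and $\gamma=\lim\rho^2d/\log N$.*

| Statement | $\rho=1$ | $\rho\to0$ |
|---|---|---|
| $\Omega_N=\{\mathrm{id}\}$ [5, 6] | always | $\gamma>4$ |
| $\Omega_2=\{\mathrm{id}\}$, by counting triples | $\beta<\frac16\log\frac43\approx0.048$ | $\gamma>24$ |
| $\Omega_2=\{\mathrm{id}\}$, this paper (sharp) | $\beta<\frac25\log\frac32\approx0.162$ | $\gamma>12$ |

## 3 Stable Cycles in Gaussian Point Clouds

Exchanging the targets of $i$ and $j$ lowers the cost exactly when
$$\langle x_i-x_j,\;y_{\sigma(i)}-y_{\sigma(j)}\rangle<0 .$$
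As in [1], we then call $(i,j)$ a *decreasing pair*.

One elementary bound is used repeatedly. If the $d$ coordinate pairs of $(\xi,\xi')$ are i.i.d. centered Gaussian with correlation $r>0$, then
$$\mathbb P(\langle\xi,\xi'\rangle\le0)\le(1-r^2)^{d/2}.\tag{2}$$
Indeed, for unit variances $\mathbb Ee^{-h\xi_1\xi_1'}=((1+rh)^2-h^2)^{-1/2}$, and for $r<1$ we take $h=r/(1-r^2)$.

### 3.1 Basic idea

Given distinct indices $(i_a)_{a\in\mathbb Z_k}$, $k\ge 2$, abbreviate $x_{i_a},y_{i_a}$ to $x_a,y_a$, and put
$$U_{ab}=\langle x_a-x_b,\;y_{a+1}-y_{b+1}\rangle,\qquad U=\sum_aU_{a,a+1}.$$

**Definition 1.** The cycle $i_0\to i_1\to\dots\to i_{k-1}\to i_0$ is *internally stable* if all $U_{ab}\ge0$.

Every nontrivial cycle of a permutation in $\Omega_2$ is internally stable. We first bound the probability of this event. With $1/\infty=0$, define
$$F_\theta(w)=1-2\theta w(1-w)-\frac{\theta^2w^2}{s},\qquad w_j=1-\cos\frac{2\pi j}k,$$
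$$J_k(\theta)=\frac1{2k}\sum_{j=0}^{k-1}\log F_\theta(w_j),\qquad I_k=I_k(s)=\sup_\theta J_k(\theta).\tag{3}$$
The supremum is over the interval of $\theta\ge0$ on which all $F_\theta(w_j)$ are positive.

**Proposition 1.** *A given $k$-cycle satisfies $\mathbb P(U\ge0)\le e^{-dkI_k}$.*

*Proof.* Consider one coordinate, so that $x,y,z\in\mathbb R^k$. Let $(Sy)_a=y_{a+1}$ and $W=I-(S+S^\top)/2$. The eigenvalues of $W$ are the $w_j$, and
$$\frac{\theta U}{2\rho}=\theta\,x^\top WS\,(x+z/\sqrt s).$$
Integrating first in $z$ and then in $x$ gives
$$\mathbb Ee^{\theta U/2\rho}=\mathbb E\exp\Big(\theta x^\top W(I-W)x+\frac{\theta^2}{2s}x^\top W^2x\Big)=\det F_\theta(W)^{-1/2}.\tag{4}$$
The coordinates are independent, so Markov's inequality finishes the proof. ∎

Direct maximization gives $I_2=\frac14\log(1+s)$ and $I_3=\frac13\log(1+s/4)$. With $p=\theta^2/s$,
$$J_4=\tfrac18\log\big[(1-p)^2(1+4\theta-4p)\big],\qquad
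J_5=\tfrac15\log\big[1+\tfrac52\theta-\tfrac54\theta^2-\tfrac{15}4p+\tfrac{25}{16}p^2\big].\tag{5}$$
Only these two lengths can minimize $I_k$.

**Proposition 2.** *For every $s\in(0,\infty]$, $\ \inf_{k\notin\{4,5\}}I_k>I_5$.*

The proof, in Appendix A.2, locates the complex roots of $F_\theta$.

### 3.2 From cycles to traps

An internally stable cycle need not be a trap, because one of its indices may form a decreasing pair with a fixed point. Adding points thus creates cycles but also destroys traps. To control both effects we prescribe the shape of the cycle.

**Definition 2.** A *$k$-profile* is a nondegenerate centered Gaussian law $Q$ of scalars $(x_a,z_a)_{a\in\mathbb Z_k}$ that is invariant under $a\mapsto a+1$. Define $y_a$ by (1), let $P$ be the standard Gaussian profile, and set
$$K(Q)=\frac{\mathrm{KL}(Q\|P)}k,\qquad r(Q)=\frac{\rho+\mathbb E_Qx_0y_1}{\sqrt{(1+\mathbb E_Qx_0^2)(1+\mathbb E_Qy_0^2)}},\qquad R(Q)=-\tfrac12\log\big(1-r(Q)^2\big).$$
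The profile is *admissible* if $\mathbb E_Qx_0y_1>0$ and all $\mathbb E_QU_{ab}\ge0$.

The rate $K$ measures the rarity of the shape, and $R$ bounds the chance that an outside point destroys it.

**Proposition 3.** *Fix $\rho$ and an admissible $k$-profile $Q$, with $k=5$ if $\rho=1$. Suppose $\log N/d\to\beta$ and $K(Q)<\beta<\min\{R(Q),I_2\}$. Then for some $c>0$, w.h.p. $|\Omega_2|\ge2^{N^c}$.*

**Proposition 4.** *If $\min\{I_4,I_5\}<\beta<I_2$, there is an admissible profile with $K(Q)<\beta<R(Q)$, and with $k=5$ if $\rho=1$.*

These are proved in Appendices A.3 and A.4.

## 4 Thresholds for Cycle Stability

### 4.1 The sharp threshold for pairwise stability

**Theorem 1 (Sharp threshold).** *Fix $\rho\in(0,1]$ and put*
$$\alpha=\alpha(s)=\min\{I_4(s),I_5(s)\}.$$
*Then $\alpha<\frac14\log(1+s)$. If $\log N/d\to\beta$, the following hold w.h.p.*

1. *If $\beta<\alpha$, then $\Omega_2=\Omega_N=\{\mathrm{id}\}$.*
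2. *If $\alpha<\beta<\frac14\log(1+s)$, then $\Omega_N=\{\mathrm{id}\}$ and $|\Omega_2|\ge2^{N^c}$, where $c=c(s,\beta)>0$.*
3. *If $\beta<\alpha+\eta$, for a suitable $\eta=\eta(s)>0$, then every nontrivial cycle of every $\sigma\in\Omega_2$ has a length $k\in\{4,5\}$ with $I_k=\alpha$.*

*Proof.* Proposition 2 gives $\alpha=\min_kI_k<I_2$. There are at most $N^k/k$ cycles of length $k$, and $\Omega_2\supseteq\Omega_N\ne\emptyset$. Hence, for all $N$ and $d$,
$$\mathbb P(\Omega_2\ne\{\mathrm{id}\})\le\sum_{k\ge2}\frac1k\big(Ne^{-dI_k}\big)^k.\tag{6}$$
This proves part 1. By Proposition 2 we can choose $\eta$ so that each $I_k$ either equals $\alpha$ or exceeds $\alpha+\eta$. The terms of (6) of the second kind have sum $o(1)$ when $\beta<\alpha+\eta$, which proves part 3.

In part 2, the count follows from Propositions 3 and 4. The equality $\Omega_N=\{\mathrm{id}\}$ is trivial for $\rho=1$. For $\rho<1$ it is [6, Theorem 1.2(1)], which states that the optimum is w.h.p. the planted assignment when $s$ is fixed and $\beta<\frac14\log(1+s)$. ∎

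**Corollary 1.** *In case 1, w.h.p. the sample is such that SWAP almost surely reaches the optimum from every starting permutation.*

*Proof.* By [1, Theorem 4], SWAP reaches $\Omega_2$ almost surely provided certain differences of data points are not parallel. For $\rho<1$ the sample has a density, so this condition holds almost surely. For $\rho=1$ every sliced matching is almost surely the identity, so SWAP proposes exactly the pairs $\{i,\sigma(i)\}$. The proof of (6) shows that w.h.p. every cycle has $U<0$. Hence one of these pairs is decreasing whenever $\sigma\ne\mathrm{id}$. ∎

In case 2 the conclusion fails, since SWAP never leaves a trap.

### 4.2 The critical window

For $\rho=1$ we have $I_4=\infty$, and $J_5$ is maximal at $\theta=1$. Thus $\alpha=\frac25\log\frac32$. The corresponding shape is an equilateral pentagon with five right angles, spanning four dimensions.

**Theorem 2 (Poisson law).** *Let $\rho=1$ and $d\to\infty$, and suppose that*
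$$\frac{27}{80}\,\frac{N^5}{(\pi d)^{5/2}}\Big(\frac49\Big)^d\longrightarrow\lambda\in(0,\infty).\tag{7}$$
*Then $|\Omega_2|$ converges in distribution to $3^Z$, where $Z$ is Poisson with mean $\lambda$. In particular $\mathbb P(\Omega_2=\Omega_N)\to e^{-\lambda}$.*

Here $Z$ counts pentagons, each of which can be left fixed or rotated in either direction. See Appendix A.5.

### 4.3 $m$-cycle stability

**Theorem 3 (Longer cycles).** *Fix $m\ge2$ and put $\gamma_m=4+4m/(m-1)^2$. Suppose that $\rho\to0$ and $\rho^2d/\log N\to\gamma\in(4,\infty)$. Then w.h.p. $\Omega_N=\{\mathrm{id}\}$, and:*

1. *if $\gamma>\gamma_m$, then $\Omega_m=\{\mathrm{id}\}$;*
2. *if $m\le4$ and $\gamma<\gamma_m$, or if $m$ is arbitrary and $\gamma\le4+2/m$, then $\Omega_m$ contains an $(m+1)$-cycle.*

So $\gamma_2=12$, $\gamma_3=7$ and $\gamma_4=52/9$ are sharp thresholds. For every $\gamma>4$, the least $m$ with $\Omega_m=\Omega_N$ lies w.h.p. between $2/(\gamma-4)$ and $4/(\gamma-4)+3$. The proof is in Appendix A.6.

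### 4.4 Nonlinear planted maps

The benchmark in [1] uses a nonlinear gradient map. For such maps, counting triples shows that logarithmic dimension still suffices, although it does not give the sharp constant.

**Proposition 5.** *Let $y_i=\nabla\phi(x_i)$, where $\phi$ is $\mu$-strongly convex and $\nabla\phi$ is $L$-Lipschitz. If $d\ge160(L/\mu)\log N$, then $\mathbb P(\Omega_2\ne\{\mathrm{id}\})\le4/N$.*

*Proof.* Scaling and translating the targets, assume $L=1$ and $\nabla\phi(0)=0$. Strong convexity and cocoercivity give $\langle x_j,y_j\rangle\ge\frac\mu2\|x_j\|^2+\frac12\|y_j\|^2$.

Let $t^2=8\log N$. For distinct $i,j,l$, Gaussian concentration shows that each of the following fails with probability at most $N^{-4}$:
$$\langle x_i,y_j\rangle\le t\|y_j\|,\quad\langle x_j-x_i,y_l\rangle\le\sqrt2\,t\|y_l\|,\quad\|y_l\|\le\|y_j\|+\sqrt2\,t,\quad\|x_j\|^2\ge d/2 .$$
With probability at least $1-4/N$ they hold for all triples, and then
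$$\langle x_j-x_i,y_j-y_l\rangle\ge\tfrac{\mu d}4+\tfrac12\|y_j\|^2-(1+\sqrt2)t\|y_j\|-2t^2>\tfrac{\mu d}4-5t^2\ge0 .$$
For $l=i$ the left side is positive by strong convexity. Taking $j=\sigma(i)\neq i$ and $l=\sigma(j)$ shows that $(i,j)$ is a decreasing pair. ∎

## 5 Numerical Values

Table 2 evaluates (3) and (5). No simulation is involved.

*Table 2. The threshold $\alpha$ (bold) and the optimality threshold $I_2$.*

| $s$ | $\rho$ | $I_4$ | $I_5$ | $I_2$ |
|---|---|---|---|---|
| 1 | 0.707 | **0.054** | 0.055 | 0.173 |
| 4 | 0.894 | 0.117 | **0.109** | 0.402 |
| $\infty$ | 1 | $\infty$ | **0.162** | $\infty$ |

**Both lengths occur.** As $s\to0$, expanding (5) gives
$$I_4=\frac s{12}-\frac{132}{2592}s^2+O(s^3),\qquad I_5=\frac s{12}-\frac{107}{2592}s^2+O(s^3).$$
So quadrilaterals come first for small $s$. Pentagons come first for large $s$, because $I_4\to\infty$ while $I_5$ stays bounded. Numerically the curves cross near $s=1.99$.

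**Dimension 64.** At $d=64$, the expression in (7) equals 1 at $N\approx5.7\times10^5$, within the range of sizes tested in [1]. This comparison only indicates scale, since their map is not the identity and their runs have a fixed budget.

## 6 Conclusion

For planted Gaussian clouds, pairwise stability forces optimality up to an explicit exponential sample size. The guarantee breaks down strictly before the planted assignment stops being optimal, and it does so through cycles of length four or five.

These results concern all starting permutations. They do not assert that SWAP's default initialization leads to a trap above the threshold, and the traps we construct move only $o(N)$ points. The exact constants for $m\ge5$ and for nonlinear maps remain undetermined.

## Appendix A: Complete Proofs

### A.1 The maximizing parameters

Let $k\in\{3,4,5\}$, with $k=5$ if $s=\infty$. The function $J_k$ is strictly concave, has $J_k'(0)>0$, and tends to $-\infty$ at the right end of its domain. Let $\theta$ be its maximizer, and write
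$$F=F_\theta,\qquad t=\theta/s,\qquad p=\theta t,\qquad e_j=\frac{1-(1-t)w_j}{F(w_j)}.$$
The equation $J_k'(\theta)=0$ reads
$$\sum_jw_je_j=0.\tag{8}$$

For $k=3$ it gives $t=1/3$ and $F(w_1)=1+s/4$.

For $k=4$ it gives $t/F(1)=(1-2t)/F(2)$, where $F(1)=1-p$ and $F(2)=1+4\theta-4p$. Hence $t<1/2$, and
$$p=\frac{1-3t}{5-6t},\qquad0<t<\tfrac13.\tag{9}$$

For $k=5$ we have $w_{1,2}=(5\mp\sqrt5)/4$. Since $w_1<1$, we get $e_1>0$, and then $e_2<0$ by (8). This forces $t<1/2$. Differentiating (5) gives $\theta(1-\frac52t^2)=1-3t$. Therefore
$$\theta=1-3t+\tfrac52pt,\qquad0\le t<\tfrac13,\qquad0<\theta\le1-2t.\tag{10}$$

### A.2 Proof of Proposition 2

We evaluate every $J_k$ at the maximizer $\theta$ of $J_5$. Here $F(w)=1-2\theta w+qw^2$ with $q=\theta(2-t)>\theta^2$. So $F$ is positive on $\mathbb R$, and its two conjugate roots satisfy
$$\operatorname{Re}w_*=\frac1{2-t},\qquad|w_*|=q^{-1/2}.$$
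For one of them we can write $1-w_*=(\zeta+\zeta^{-1})/2$, with $\zeta=\tau e^{i\varphi}$, $0<\tau<1$ and $0<\varphi<\pi$. Since
$$\prod_{j=0}^{k-1}\Big(\frac{\zeta+\zeta^{-1}}2-\cos\frac{2\pi j}k\Big)=\frac{(1-\zeta^k)^2}{(2\zeta)^k},$$
we obtain
$$J_k(\theta)=\frac12\log\frac q{4\tau^2}+\frac2k\log|1-\zeta^k|.\tag{11}$$

We next locate $\zeta$. Put $u=(\tau+\tau^{-1})/2$ and $c=\cos\varphi$. The formulas for $w_*$ and the bound $q\le2(1-2t)$ give
$$uc=\frac{1-t}{2-t}\in\Big[\frac25,\frac12\Big],\qquad u-c=q^{-1/2}\ge\frac{1+t}{\sqrt2}.$$
If $u\le17/15$, then $u-c\le\frac{17}{15}-\frac{15}{34}(1-t)<0.7+0.45t$, a contradiction. Thus $u>17/15$, which means $\tau<3/5$. It follows that
$$\frac\tau{1.7}\le\frac{4\tau}{5(1+\tau^2)}\le c<\frac{15}{34},\qquad\cos5\varphi=c\,(5-20c^2+16c^4)\ge1.7c\ge\tau .$$
Consequently
$$\tfrac15\log|1-\zeta^5|\le\tfrac1{10}(-2\tau^6+\tau^{10})\le-0.187\,\tau^6 .$$
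For $k\ge6$, on the other hand,
$$\tfrac1k\log|1-\zeta^k|\ge\tfrac16\log(1-\tau^6)\ge-\frac{\tau^6}{6(1-\tau^6)}\ge-0.175\,\tau^6 .$$
For $k=2,3$ we have $\cos k\varphi<0$, because $\pi/3<\varphi<\pi/2$, and so $|1-\zeta^k|>1$. By (11), $I_k\ge J_k(\theta)\ge I_5+0.024\,\tau^6$ for every $k\notin\{4,5\}$. ∎

### A.3 Proof of Proposition 3

For a tuple $\mathbf i$ of $k$ distinct indices, let $\mathbb Q_{\mathbf i}$ be the law of the sample in which the $d$ coordinates of that tuple are i.i.d. with law $Q$. The other points are independent of the tuple and keep their law. The next lemma is a standard truncated second moment argument.

**Lemma 1 (Selection).** *Fix $k$ and $\varepsilon\in(0,1/3)$. Let $Q=Q_N$ be $k$-profiles with bounded covariance matrices and $dK(Q)\le(1-3\varepsilon)\log N$. Let $\mathcal B_0,\dots,\mathcal B_{k-1}$ be disjoint index sets of size $n=\lceil N^{1-\varepsilon}\rceil$. There is a randomized rule, using only the points in these sets, that w.h.p. outputs a tuple $\mathbf I\in\prod_a\mathcal B_a$, and satisfies*
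$$\mathbb P(\mathbf I=\mathbf i,\ E)\le2n^{-k}\,\mathbb Q_{\mathbf i}(E)\tag{12}$$
*for every $\mathbf i$ and every event $E$ determined by the sample.*

*Proof.* For $A\subseteq\mathbb Z_k$, let $Q_A,P_A$ be the marginals and $\Lambda_A=dQ_A^{\otimes d}/dP_A^{\otimes d}$.

Shearer's inequality for relative entropy [10] says that if $P$ is a product law and each position belongs to exactly $r$ sets of a family, then the divergences of the corresponding marginals sum to at most $r\,\mathrm{KL}(Q\|P)$. Applied to the $k$ translates of $A$, it gives $\mathrm{KL}(Q_A\|P_A)\le|A|K(Q)$.

If $\mu_i$ are the covariance eigenvalues of $Q_A$, then under $Q^{\otimes d}$ the variable $\log\Lambda_A$ has mean $\frac d2\sum(\mu_i-1-\log\mu_i)$ and variance $\frac d2\sum(\mu_i-1)^2$. The mean is at most $|A|(1-3\varepsilon)\log N$. Since the $\mu_i$ are bounded, the variance is $O(\log N)$. Hence the event
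$$\mathcal G=\{\Lambda_A\le N^{(1-2\varepsilon)|A|}\text{ for all }A\ne\emptyset\}$$
has $Q^{\otimes d}$-probability $1-o(1)$.

Let $\omega(\mathbf i)$ be $\Lambda_{\mathbb Z_k}\mathbf 1_{\mathcal G}$ evaluated on the tuple $\mathbf i$, and let $\bar\omega=n^{-k}\sum_{\mathbf i}\omega(\mathbf i)$. Then $\mathbb E\bar\omega\to1$. Given the points in positions $A$, the conditional mean of $\omega(\mathbf i)$ is at most $\Lambda_A$, and it vanishes if $\Lambda_A>N^{(1-2\varepsilon)|A|}$. Thus $\mathbb E\,\omega(\mathbf i)\omega(\mathbf i')\le N^{(1-2\varepsilon)|A|}$ when the tuples agree exactly on $A$. Such pairs form a fraction at most $n^{-|A|}$ of all pairs, so
$$\operatorname{Var}\bar\omega\le\sum_{A\ne\emptyset}N^{-\varepsilon|A|}\to0 .$$
When $\bar\omega\ge1/2$, output $\mathbf i$ with probability $\omega(\mathbf i)/(n^k\bar\omega)$. This rule satisfies (12). ∎

We now prove the proposition. First we arrange that $\mathbb E_QU_{ab}>0$ for all $a\ne b$, by adding to the covariance of $Q$ a small multiple of a shift-invariant covariance with this property. For $\rho<1$, use standard $x_a$ with $y_{a+1}=x_a$. For $\rho=1$ and $k=5$, use $x_a=g\cos(2\pi a/5)+g'\sin(2\pi a/5)$ with independent standard $g,g'$. The inequalities $K<\beta<R$ survive by continuity.

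Lemma 1 applies for some $\varepsilon>0$. Run it independently on $M=\lceil N^{c'}\rceil$ disjoint systems of index sets, where $0<c'<\varepsilon$. Call a selected cycle *good* if it is internally stable and
$$\langle x_{i_a}-x_j,\;y_{i_{a+1}}-y_j\rangle>0\quad\text{for all }a\text{ and all }j\text{ outside the cycle}.\tag{13}$$
Under $\mathbb Q_{\mathbf i}$, internal stability holds w.h.p. by the law of large numbers. The two vectors in (13) have coordinate correlation $r(Q)$, so by (2) condition (13) fails with probability at most $kNe^{-dR(Q)}=o(1)$. By (12) and Markov's inequality, w.h.p. at least $M/2$ systems yield a good cycle.

The points selected in two systems have joint law at most $4\,Q^{\otimes d}\otimes Q^{\otimes d}$. Let $r'>0$ be the correlation of $x_0$ and $y_1$ under $Q$. By (2), applying both cycles creates a decreasing pair between them with probability at most $4k^2(1-r'^2)^{d/2}$. For small $c'$ this is $o(M^{-2})$.

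Finally, $\mathrm{id}$ has no decreasing pair w.h.p., because $N^2(1-\rho^2)^{d/2}\to0$ when $\beta<I_2$. So the product of any subset of the good cycles lies in $\Omega_2$, and $|\Omega_2|\ge2^{M/2}$. Take $c<c'$. ∎

### A.4 Proof of Proposition 4

**Step 1: the extremal profiles.** For $k$ and $\theta$ as in A.1, let $Q_k$ have density proportional to $e^{\theta U/2\rho}$ with respect to $P$. The calculation (4) shows that under $Q_k$,
$$x\sim\mathcal N(0,F(W)^{-1}),\qquad\mathbb E[Sy\mid x]=\rho(S+tW)x .$$
Therefore
$$\mathbb EU_{a,a+\ell}=\frac{2\rho}k\sum_j\Big(1-\cos\frac{2\pi j\ell}k\Big)e_j,\qquad\mathbb Ex_0y_1=\frac\rho k\sum_je_j .$$
By (8), the first expression vanishes for $\ell=\pm1$. In particular $\mathbb EU=0$, so $K(Q_k)=I_k$. For $\ell=\pm2$ it is a positive multiple of $e_1>0$ when $k=4$, and of $w_2e_1+w_1e_2=e_1(w_2^2-w_1^2)/w_2>0$ when $k=5$. Summing over $\ell$ gives $\sum_{j\ne0}e_j\ge0$. Since $e_0=1$, we get $\mathbb Ex_0y_1>0$. So $Q_k$ is admissible.

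The map $(x_a,y_a)\mapsto(y_{-a},x_{-a})$ preserves $U$ and the law of $(x,y)$ under $P$. Hence $x_0$ and $y_0$ have the same variance $v$ under $Q_k$. Put $M_2=\frac1k\sum_jw_j^2/F(w_j)$. Equation (8) says $\frac1k\sum_jw_j/F(w_j)=(1-t)M_2$. Averaging the identity $F(w_j)/F(w_j)=1$ then gives $v=1-pM_2$, and so
$$r(Q_k)=\rho\Big(1-\frac{(1-t)^2M_2}{2-pM_2}\Big).$$
We claim that $r(Q_k)\ge2\rho/3$ for $k=4,5$. This is equivalent to
$$M_2\,\big(3(1-t)^2+p\big)\le2.\tag{14}$$

For $k=4$, we have $M_2=1/(2(1-p)(1-2t))$. By (9),
$$4(1-p)(1-2t)-3(1-t)^2-p=\frac{t(1-3t)(7-6t)}{5-6t}\ge0,$$
which is (14).

For $k=5$, let $\Pi$ be the bracket in the formula (5) for $J_5$. Treating $\theta$ and $p$ as independent variables gives $M_2=-\frac25\partial_p\log\Pi=(\frac32-\frac54p)/\Pi$. By (10), $\Pi=1+\frac54\theta-\frac{25}{16}p^2$. Since $p\le t<1/3$,
$$2\Pi=\tfrac92-\tfrac{15}2t+\tfrac{25}4pt-\tfrac{25}8p^2\ \ge\ \tfrac92(1-t)^2\ \ge\ \big(\tfrac32-\tfrac54p\big)\big(3(1-t)^2+p\big).$$
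This proves (14).

Thus $Q_4$ or $Q_5$ handles every $\beta$ with
$$\alpha<\beta<R_0:=-\tfrac12\log\big(1-\tfrac49\rho^2\big).$$
It remains to treat $R_0\le\beta<I_2$.

**Step 2: the case $s\le3$.** Put $f=4/(4+s)$. Under $Q_3$ we have $v=(1+2f)/3$ and $\mathbb Ex_0y_1=\rho/3$.

Define $Q_3^+$ by adding one independent $\mathcal N(0,\rho(1+\rho)/6)$ variable to all six variables $x_a,y_a$. This leaves the $U_{ab}$ unchanged, so $Q_3^+$ is admissible. Under both $P$ and $Q_3$, the sum $\sum_a(x_a+y_a)$ has the same law and is independent of all differences of the six variables. The addition only multiplies its variance by $1+\rho$. Hence
$$K(Q_3^+)=I_3+\frac{\rho-\log(1+\rho)}6\le I_3+\frac{\rho^2}{12},$$
$$r(Q_3)=\rho\,\frac{4+s}{6+s},\qquad r(Q_3^+)=\frac{\rho(9+\rho)}{8+4f+\rho+\rho^2}.$$
It suffices to prove
$$I_3<R_0,\qquad K(Q_3^+)<R(Q_3),\qquad I_2<R(Q_3^+).$$
Indeed, $Q_3$ then works if $\beta<R(Q_3)$, and $Q_3^+$ works otherwise.

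The first inequality follows from $e^{2R_0}=1+\frac{4s}{9+5s}\ge1+\frac s6>(1+\frac s4)^{2/3}$.

For the second,
$$e^{2K(Q_3^+)}\le\frac{1+s/6}{1-\rho^2/6}=1+\frac{s(2+s)}{6+5s}<1+\frac{s(4+s)^2}{36+32s+5s^2}=e^{2R(Q_3)}.$$
After clearing denominators, the strict inequality is $24+28s+4s^2>0$.

For the third, put $u=\sqrt{1-\rho^2}\in[\frac12,1)$. We need $\rho/r(Q_3^+)<\sqrt{1+u}$. Since $\rho\ge1-u^2$,
$$\frac\rho{r(Q_3^+)}-1\le\frac{u^2(15-3u^2)}{(1+3u^2)(10-u^2)}<\frac{2u}{4+u}\le\sqrt{1+u}-1 .$$
The middle inequality is $20-60u+43u^2+12u^3-3u^4>0$. It holds because the left side is at least $20-60u+47u^2$, which has negative discriminant.

**Step 3: the case $s>3$.** For $0<\varepsilon\le1$, define a 5-profile $G_\varepsilon$ as follows. The vector $z$ is standard and independent of $x$, and $x$ has covariances $1$, $1-2\varepsilon/3$ and $1-4\varepsilon/3$ at cyclic distances 0, 1 and 2. The eigenvalues of this matrix are $5-4\varepsilon$ and, twice each, $\varepsilon(1\pm\sqrt5/3)$.

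We have $\mathbb EU_{a,a+1}=0$ and $\mathbb EU_{a,a+2}=2\rho\varepsilon/3$. So $G_\varepsilon$ is admissible, with
$$e^{-2K}=\psi(\varepsilon):=(2\varepsilon/3)^{4/5}(5-4\varepsilon)^{1/5},\qquad e^{-2R}=1-\rho^2(1-\varepsilon/3)^2 .$$
The function $\psi$ is concave and strictly increasing, with $\psi(0)=0$, $\psi(\frac12)=3^{-3/5}>\frac12$ and $\psi(1)>\frac23$. Since $e^{-2\beta}\le e^{-2R_0}<\frac23$, there is $\varepsilon\in(0,1)$ with $\psi(\varepsilon)=e^{-2\beta}$. We show that $R(G_\varepsilon)>\beta$.

If $\varepsilon\ge\frac12$, then $\rho^2>\frac34$ and the concavity of $\psi$ give
$$e^{-2R}\le1-\tfrac34(1-\varepsilon/3)^2\le(1+\varepsilon)/3<\psi(\varepsilon).$$
If $\varepsilon\le\frac12$, then $\psi>(1-\varepsilon/3)^{-2}-1$, because the right side is convex, vanishes at 0, and equals $0.44$ at $\frac12$. Also, $\beta<I_2$ means $\rho^2>1-\psi^2$. Hence
$$e^{-2R}<1-\frac{1-\psi^2}{1+\psi}=\psi .$$
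In both cases, a slight increase of $\varepsilon$ gives $K<\beta<R$. ∎

### A.5 Proof of Theorem 2

Here $y=x$ and $\theta=1$. Under $Q=Q_5$, the covariance $G=F(W)^{-1}$ of $x$ has entries $1,\frac13,-\frac13$ at cyclic distances 0, 1, 2. Fix a 5-cycle, let $\mathcal A$ be the event that it is internally stable, and write $\mathbb Q=\mathbb Q_{\mathbf i}$. By (4),
$$\frac{d\mathbb P}{d\mathbb Q}=\Big(\frac49\Big)^de^{-U/2},\qquad\text{so}\qquad\mathbb P(\mathcal A\cap E)\le\Big(\frac49\Big)^d\mathbb Q(E)\ \text{ for every }E.\tag{15}$$
Let $\mathcal T$ be the event that the Gram matrix of the five points, divided by $d$, is entrywise within a small fixed $\delta$ of $G$. Then $\mathbb Q(\mathcal T^c)$ is exponentially small in $d$. On $\mathcal T$ the inequalities $U_{a,a+2}>0$ hold automatically.

**The mean.** We follow the method of Bahadur and Ranga Rao [11]. With $V=(U_{a,a+1})_{a\in\mathbb Z_5}$,
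$$\mathbb P(\mathcal A)=(4/9)^d\Big(\mathbb E_{\mathbb Q}\big[e^{-\sum_aV_a/2};\,V\ge0\big]+O(e^{-cd})\Big).$$
Under $Q$, the increments $x_{a+1}-x_a$ have covariances $D_0=\frac43$, $D_1=0$ and $D_2=-\frac23$. So $V$ is a sum of $d$ i.i.d. centered vectors. By Wick's formula their covariance $\Gamma$ is circulant with entries $D_\ell^2+D_{\ell-1}D_{\ell+1}$. Its first row is $\frac49(4,-2,1,1,-2)$, and $\det\Gamma=2048/729$.

Each summand is a vector of five linearly independent Gaussian quadratic forms. Its characteristic function at $\xi$ is therefore bounded in modulus by $(1+c|\xi|^2)^{-1/4}$, so some power of it is integrable. The local limit theorem [12, Theorem 19.1] then says that the density of $V/\sqrt d$ converges uniformly to that of $\mathcal N(0,\Gamma)$. By dominated convergence,
$$\mathbb P(\mathcal A)\sim\Big(\frac49\Big)^d\frac{2^5}{(2\pi d)^{5/2}\sqrt{\det\Gamma}}=\frac{27}8\,(\pi d)^{-5/2}\Big(\frac49\Big)^d .$$

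Because $y=x$, a cycle is internally stable exactly when its reverse is. There are $(1+o(1))N^5/10$ unoriented pentagons. Hence the number $Z_N$ of them satisfying $\mathcal A\cap\mathcal T$ has mean tending to $\lambda$, and w.h.p. none satisfies $\mathcal A\setminus\mathcal T$.

**Overlaps.** On $\mathcal T$, the signs of the Gram matrix determine the pentagon. So two counted pentagons cannot have the same vertex set.

Suppose two pentagons share $j\in\{1,\dots,4\}$ vertices, occupying positions $A$ in the second. Given these points, (15) bounds the conditional probability that the second is counted by $(4/9)^d\Lambda_A$. That probability is zero unless the shared points are consistent with $\mathcal T$, in which case $\Lambda_A\le(\det G_A)^{-d/2}e^{O(\delta d)}$.

Since $N=(81/16)^{d/10+o(d)}$, the expected number of such counted pairs is at most
$$e^{O(\delta d)+o(d)}\max_{|A|=j}\Big(\frac{(16/81)^{j/5}}{\det G_A}\Big)^{d/2}.$$
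For $j=1,2,3,4$, the least values of $\det G_A$ are $1,\frac89,\frac{16}{27},\frac{32}{81}$. Each exceeds $(16/81)^{j/5}$, so the expectation tends to zero for small $\delta$.

Each indicator is independent of the family of indicators of pentagons disjoint from it. The Chen–Stein theorem [13, Theorem 1] bounds the total variation distance of $Z_N$ from the Poisson law of the same mean by a constant times $b_1+b_2$. Here $b_1=O(N^9\mathbb P(\mathcal A)^2)=O(1/N)$ sums products of probabilities over intersecting pairs, and $b_2=o(1)$ is the expected number of distinct intersecting counted pairs. Thus $Z_N$ converges to $\mathrm{Poisson}(\lambda)$, and w.h.p. the counted pentagons are disjoint.

**Identification of $\Omega_2$.** By Propositions 1 and 2, w.h.p. no cycle of another length is internally stable.

We have $r(Q)=2/3$. By (2) and (15), the expected number of internally stable pentagons violating (13) is $O(d^{5/2}N(5/9)^{d/2})$. This is $o(1)$, since $\frac12\log\frac95>\frac25\log\frac32$. Similarly, the expected number of disjoint internally stable pairs, in any orientations, with a decreasing pair between them is $O(d^5(8/9)^{d/2})$.

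So w.h.p. the elements of $\Omega_2$ are obtained exactly by choosing, for each counted pentagon, one of its two orientations or neither. Hence $|\Omega_2|=3^{Z_N}$. ∎

### A.6 Proof of Theorem 3

Put $\chi=\rho^2d\sim\gamma\log N$ and $H_{ij}=\langle x_i,y_j\rangle/(\rho d)$. Lowering the cost means increasing $\sum_iH_{i\sigma(i)}$.

Restrict $H$ to $k$ indices, and let $B$ be a $k\times k$ matrix of bounded operator norm. Integrating as in (4) gives, uniformly in $k$,
$$\begin{aligned}\log\mathbb Ee^{\chi\langle B,H\rangle}&=-\tfrac d2\log\det\big(I-\rho^2(B+B^\top+(1-\rho^2)BB^\top)\big)\\&=\chi\big(\operatorname{tr}B+\tfrac12\|B\|_F^2+O(k\rho^2)\big).\end{aligned}\tag{16}$$

**Absence of stable cycles.** For a $k$-cycle, let $C_\ell=\sum_aH_{a,a+\ell}$. Taking $B=(S-I)/2$ in (16) gives
$$\mathbb P(C_1\ge C_0)\le e^{-k\chi(1/4-o(1))}.$$
Every nontrivial cycle of an optimal permutation has $C_1\ge C_0$. Since $\gamma>4$, a union bound shows that w.h.p. there is no such cycle, so $\Omega_N=\{\mathrm{id}\}$. This also excludes cycles of length $k\le m$ from permutations in $\Omega_m$.

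Now consider a cycle of length $k>m$ of some $\sigma\in\Omega_m$. The sources $a,\dots,a+m-1$ hold the targets $a+1,\dots,a+m$. Give target $a+m$ to source $a$, and give the others their planted targets. This cyclic rearrangement is not an improvement. Summing over $a$ yields
$$mC_1-(m-1)C_0-C_m\ge0 .$$
Let $D=m^2-m+1$, so that $\gamma_m=4D/(m-1)^2$. Take
$$B=\frac{m-1}{2D}\big(mS-(m-1)I-S^m\big).$$
Then (16) bounds the probability of this event by $e^{-k\chi(1/\gamma_m-o(1))}$. A union bound proves part 1.

**A criterion for existence.** Let $k=m+1$ and $g=\gamma^{-1/2}$. For numbers $h_0\ge h_1\ge0\ge h_m$, put $b_{\ell,\nu}=\ell h_1-(\ell-\nu)h_0$. We claim that w.h.p. $\Omega_m$ contains a $k$-cycle, provided that

- (a) $\sqrt{(1-h_0)^2+h_1^2+h_m^2}<\sqrt2\,g$;
- (b) $b_{m,1}>h_m$ and $b_{m-1,1}>0$;
- (c) $j+b_{\ell,\nu}>g\sqrt{2j(2j+\nu)}$ whenever $\ell+j\le m$ and $1\le\nu\le\min\{\ell,j\}$.

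Let $B=(h_0-1)I+h_1S+h_mS^m$, and let $Q$ have density proportional to $e^{\rho x^\top By}$ with respect to $P$. The determinant formula (16) gives $dK(Q)\sim\chi\|B\|_F^2/(2k)$. So Lemma 1 applies by (a). By (12), it suffices to show that under $\mathbb Q_{\mathbf i}$, w.h.p. no improving rearrangement involves a source of the cycle $\mathbf i$. Rearrangements of fixed points alone have already been excluded.

Let $B'$ be a fixed matrix indexed by the tuple and finitely many outside indices, and extend $B$ by zeros. By (16),
$$\log\mathbb E_{\mathbb Q_{\mathbf i}}e^{\chi\langle B',H\rangle}=\chi\big(\langle B',I+B\rangle+\tfrac12\|B'\|_F^2+o(1)\big).\tag{17}$$
In particular, on the tuple, $H$ converges in probability to $I+B$.

First consider a cyclic rearrangement of $\ell\le m$ sources of the cycle. The new offsets (target position minus source position) differ from 1 and sum to $\ell$ modulo $k$. So they are not all zero, and each nonzero offset has limiting value at most 0. For $\ell<m$, the limiting new total is at most $(\ell-1)h_0$. For $\ell=m$, it either equals $(m-1)h_0+h_m$ or is at most $(m-2)h_0$. By (b), in every case it is less than the old total $\ell h_1$.

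Next consider a rearrangement of $\ell\ge1$ sources of the cycle and $j\ge1$ outside sources. Suppose that $\nu$ sources of the cycle receive outside targets. The $\ell-\nu$ new entries within the tuple have limits at most $h_0$. Let $Y$ be the sum of the other $j+\nu$ new entries, minus the $j$ old diagonal entries. Fix $\delta>0$. Outside a single event of probability $o(1)$, depending only on the tuple, an improvement requires $Y\ge b_{\ell,\nu}-\delta$.

The variable $Y$ involves $2j+\nu$ distinct entries, all outside the block of the tuple. By (17),
$$\mathbb Q_{\mathbf i}(Y\ge b_{\ell,\nu}-\delta)\le\exp\Big(-\chi\Big[\frac{(j+b_{\ell,\nu}-\delta)^2}{2(2j+\nu)}-o(1)\Big]\Big).$$
For small $\delta$ this is $o(N^{-j})$ by (c). There are $O(N^j)$ such rearrangements, so the claim follows.

**Choice of parameters.** Since $g<\frac12$, an instance of (c) holds whenever $b_{\ell,\nu}\ge\nu/4$.

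First take $\varepsilon=1/(4m)$ and $(h_0,h_1,h_m)=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2,0)$. Then $b_{\ell,\nu}\ge\nu/2-1/4\ge\nu/4$ for all $\ell\le m$, so (b) and (c) hold. Condition (a) is $\gamma<4/(1-\varepsilon)^2$. This covers $4<\gamma\le4+2/m$.

Now let $m\le4$, and take
$$(h_0,h_1,h_m)=\frac1{2D}\big(m^2+1,\ m(m-1),\ 1-m\big).$$
Condition (a) becomes $\gamma<\gamma_m$. We have $b_{m,1}=h_m$ and $b_{m-1,1}=1/D$, so an arbitrarily small increase of $h_1$ gives (b). Condition (c) has three cases.

- If $\nu\ge2$, then $b_{\ell,\nu}\ge(\nu-1)h_0\ge\nu/4$.
- If $\nu=1$ and $\ell\le m-2$, then $b_{\ell,1}\ge(m+3)/(2D)>\frac14$.
- If $\ell=m-1$ and $j=\nu=1$, the condition is $\gamma>6/(1+1/D)^2$. For $m=2,3,4$ this bound is $\frac{27}8,\frac{147}{32},\frac{507}{98}$, which is below $\gamma_m$ in each case.

So the criterion can be met for $\gamma$ just above 4 and for $\gamma$ just below $\gamma_m$. The sign conditions and (a)–(c) define a convex set of quadruples $(h_0,h_1,h_m,g)$. The feasible values of $g$ therefore form an interval, and every $\gamma\in(4,\gamma_m)$ is covered. ∎
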